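# Minimax optimal group selection in double sparse linear regression without an element-wise beta-min condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong the active groups of a double sparse regression vector must be in order to be identified, when nothing is assumed about the individual entries. Suppose there are $m$ groups of size $d$, at most $s$ active groups and at most $ss_0$ nonzero entries. Over designs with the double sparse restricted isometry property, the smallest squared group norm that permits fewer than $h$ false and $h$ missed groups has order
$$\frac{\sigma^2}{n}\Big(\frac{ss_0}{h}\log\frac{ed}{s_0}+\log\frac{em}{h}\Big),$$
provided that $d/s_0$ is large and $ss_0$ is at most polynomial in $d/s_0$. For exact recovery, every group must therefore carry as much energy as the error of estimating all active groups together. Orthogonal designs show no such dependence on $s$. A modified iterative hard thresholding procedure attains the bound. The lower bound also holds for typical Gaussian designs at the critical sample size. It rests on a construction of sparse signals that imitate shifted Gaussian noise in total variation, even when the sparsity far exceeds the square root of the dimension.

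## 1 Introduction

In many grouped regression problems the object of interest is the list of relevant groups. A pathway may matter although none of its genes has an effect large enough to be detected alone. We study this situation in the model
$$y=X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\mathbb I_n),$$
where $X\in\mathbb R^{n\times md}$ is known and its columns are partitioned into groups $G_1,\dots,G_m$ of size $d$. Write $G(\beta)=\{j:\beta_{G_j}\ne0\}$ and $G^*=G(\beta^*)$. For integers $1\le s\le m$ and $1\le s_0\le d$, a vector is *$(s,s_0)$-sparse* if $|G(\beta)|\le s$ and $\|\beta\|_0\le ss_0$.

**Definition 1 (Selection threshold).** Let $\Theta_\rho$ be the set of $(s,s_0)$-sparse vectors with $\|\beta_{G_j}\|\ge\rho$ for every $j\in G(\beta)$. Put $\ell(\hat G,G^*)=|\hat G\setminus G^*|\vee|G^*\setminus\hat G|$. For an integer $h\ge1$, define
$$\rho_h(X)=\inf\Big\{\rho>0:\ \inf_{\hat G}\sup_{\beta^*\in\Theta_\rho}P\big(\ell(\hat G,G^*)\ge h\big)\le\tfrac14\Big\}.$$

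The case $h=1$ is exact group recovery, and $h=o(s)$ corresponds to almost full recovery. Our aim is to determine $\rho_h(X)$ under the design condition on which the theory of double sparse regression is built.

### 1.1 Related Work

Cai, Zhang and Zhou (2022) and Li, Zhang and Yin (2022) obtained minimax estimation rates under double sparsity. Zhang, Li, Liu and Yin (2023) attained the regression rate with double sparse iterative hard thresholding (DSIHT), under the double sparse restricted isometry property (DSRIP). They also proved almost full recovery of the groups from two beta-min conditions. One bounds the individual entries from below, and the other is
$$\rho^2\gtrsim\frac{\sigma^2}{n}\Big(s_0\log\frac{ed}{s_0}+\log\frac{em}{s}\Big).\tag{1}$$
Liu, Li, Zhang and Yin (2025) proved exact recovery at both levels under a similar pair of conditions, together with lower bounds. Zhang, Liu and Yang (2026) treat correlated designs, again with an element-wise condition. These results do not say what the group-wise condition achieves alone.

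Without a design matrix, selection from group norms is well understood (Butucea, Mammen, Ndaoud and Tsybakov, 2023). It reduces to chi-square testing, and the weak entries of one group have no influence on another. One might expect a restricted isometry to preserve this behavior up to constants. We show that DSRIP does not.

The usual lower bounds for testing in sparse regression use the second moment of a likelihood ratio (Ingster, Tsybakov and Verzelen, 2010; Verzelen, 2012; Cai and Guo, 2017). They reach the estimation rate only when the sparsity is below the square root of the dimension. Azriel (2018) showed that conditioning on the design can make variance estimation impossible for non-sparse signals. Chen, Li, Tian and Zhu (2026) separated "for each" from "for all" guarantees in $\ell_\infty$ recovery. Their lower bound lets the noise depend on the design, whereas our noise is independent and Gaussian.

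### 1.2 Main Results and Contributions

- We give a polynomial-time variant of DSIHT that selects groups without any element-wise condition (Theorem 1).
- We show that, for most Gaussian designs, a design-dependent prior on sparse vectors makes the response nearly indistinguishable from shifted Gaussian noise (Theorem 2). The sparsity may be any fixed power, less than one, of the dimension. This is the main technical result.
- We determine the worst-case order of $\rho_h(X)$ under DSRIP for every $h\le s/4$, when $d/s_0$ is large and $ss_0$ is polynomial in $d/s_0$ (Theorems 3 and 4). Without the polynomial condition, our bounds on the first term match only up to logarithms (Proposition 1).
- We deduce that (1) alone does not guarantee almost full recovery, whatever its constant (Corollary 1).

### 1.3 Organization

Section 2 presents the procedure and the matching bounds. Section 3 compares them with known beta-min conditions and with other designs. Section 4 concludes. The proofs are in the Appendix.

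### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $S^*$ for the support of $\beta^*$, and $\mathrm{TV}$ for total variation distance. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change from line to line. Throughout,
$$\Gamma=ss_0\log\frac{ed}{s_0},\qquad \Omega_h=\Gamma+h\log\frac{em}{h}.$$
The minimax squared estimation error has order $\sigma^2\Omega_s/n$.

The design satisfies $\mathrm{DSRIP}(a,b,\delta)$ if
$$(1-\delta)\|u\|^2\le\|Xu\|^2/n\le(1+\delta)\|u\|^2$$
whenever $|G(u)|\le a$ and $\|u\|_0\le ab$. Let $\mathcal X_\delta$ be the class of $n\times md$ matrices that have columns of length $\sqrt n$ and satisfy $\mathrm{DSRIP}(5s,s_0,\delta)$. These matrices also satisfy $\mathrm{DSRIP}(3s,\frac53s_0,\delta)$.

## 2 Analysis of minimax optimality for group selection

### 2.1 Double sparse iterative hard thresholding with an error budget

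The operator $\mathcal T_{\lambda,a}$ of Zhang et al. (2023) has two steps. Step 1 sets to zero the entries of absolute value less than $\lambda$. Step 2 sets to zero the groups whose remaining squared norm is less than $a\lambda^2$. Those authors keep $a$ fixed and decrease $\lambda$, following Ndaoud (2020). We also let $a$ increase toward $ss_0/h$. The group threshold then stops decreasing while the element threshold continues to fall.

**Algorithm 1** (input: $X,y,s,s_0,\sigma$ and $1\le h\le s$).

1. Put $R=26\sigma\sqrt{\Omega_h/n}$, $R_j=2^{j/2}R$ and $h_j=(2^jh)\wedge s$.
2. Let $J\ge0$ be the least integer with $R_J\ge\|y\|/\sqrt n$, and put $\beta^{J+1}=0$.
3. For $j=J,J-1,\dots,0$, compute
$$\beta^j=\mathcal T_{R_j/\sqrt{ss_0},\ ss_0/h_j}\Big(\beta^{j+1}+\tfrac1nX^\top(y-X\beta^{j+1})\Big).$$
4. Return $\hat\beta=\beta^0$ and $\hat G=G(\beta^0)$.

The number of iterations is $O(\log(2+\|y\|/\sigma))$.

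### 2.2 Upper bound for selection error

**Theorem 1.** *Assume that $X$ satisfies $\mathrm{DSRIP}(3s,\frac53s_0,\delta)$ with $\delta\le0.11$, and that $\beta^*\in\Theta_\rho$ with*
$$\rho\ge78\,\sigma\sqrt{\Omega_h/(nh)}.$$
*Then, with probability at least $1-e^{-\Omega_h}$, Algorithm 1 gives $\ell(\hat G,G^*)<h$ and $\|\hat\beta-\beta^*\|\le2R$. When $h=s$, the second conclusion needs no condition on $\rho$.*

The term $\Gamma/h$ in the condition on $\rho^2$ allows the whole estimation error to fall on $h$ groups. The next two subsections show that no procedure can prevent this.

### 2.3 Sparse signals that imitate noise

**Theorem 2.** *Let $A,B\ge1$. There are $v\in(0,1/4]$ and $q_0$, depending only on $A$ and $B$, with the following property. Let*
$$q\ge q_0,\qquad 1\le k\le q^A,\qquad N\le Bk\log q.$$
*Let $Z$ be an $N\times kq$ standard Gaussian matrix whose columns are divided into $k$ blocks of size $q$. For each $\theta\in\mathbb R^N$ with $\|\theta\|^2\le v^2k\log q$, there is a Markov kernel $\pi_\theta(\cdot\mid Z)$, concentrated on vectors with at most one nonzero entry per block, such that*
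$$\mathbf E_Z\,\mathrm{TV}\Big(\int\mathcal N(Zb,\mathbb I_N)\,\pi_\theta(db\mid Z),\ \mathcal N\big(\theta,(1+v)\mathbb I_N\big)\Big)\le2q^{-1/8}.$$

The constant $B$ is arbitrary, so $Z$ may be an excellent restricted isometry on $k$-sparse vectors. Even so, its sparse combinations can cancel a prescribed vector of squared length comparable to $k\log q$.

For $k\le\sqrt q$, a second moment calculation proves the theorem. For $k\gg q$, the sparsity exceeds the square root of the number of columns. A prior that ignores $Z$ then leaves a trace in statistics such as $\|Z^\top y\|^2/\|y\|^2$.

To remove this trace, we generate the design and the signal together, one column at a time. In each block one column is correlated with the part of the signal that has not yet been represented. The columns before it are slightly perturbed, so as to cancel its Hermite components of low degree. Hypercontractivity shows that the remaining components cannot be detected, because little is known about the unrepresented part. The resulting design is almost standard Gaussian, and the prior is the conditional law of the signal given that design.

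**Remark 1.** Several ingredients have earlier sources. Hiding a direction by matching Gaussian moments is the idea of Diakonikolas, Kane and Stewart (2017), and moment matching in minimax bounds goes back to Lepski, Nemirovski and Spokoiny (1999). One nonzero entry per block is the format of sparse superposition codes (Joseph and Barron, 2012). Representing a vector through successive residuals is used for compression by Venkataramanan, Sarkar and Tatikonda (2014). Our use of hypercontractivity follows the proof of the level-$k$ inequalities (O'Donnell, 2014).

### 2.4 Minimax lower bound for group selection

We use Theorem 2 to let the entries inside some active groups hide $2h$ other groups.

**Theorem 3.** *Let $A,B\ge1$. There are $c,C>0$, depending only on $A$ and $B$, for which the following holds. Assume that*
$$d\ge Cs_0,\qquad ss_0\le(d/s_0)^A,\qquad 1\le h\le s/4,\tag{2}$$
*and that $\Gamma\le n\le B\Gamma$. If $X$ is standard Gaussian, then with probability at least $1-C(s_0/d)^{1/8}$,*
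$$\rho_h(X)^2\ge c\,\frac{\sigma^2\Gamma}{nh}.$$

Our main result covers all larger sample sizes.

**Theorem 4.** *Let $A\ge1$ and $0<\delta\le0.11$. There are $c,C>0$, depending only on $A$ and $\delta$, such that under (2) and $n\ge C\Omega_s$,*
$$c\,\frac{\sigma^2\Omega_h}{nh}\ \le\ \sup_{X\in\mathcal X_\delta}\rho_h(X)^2\ \le\ 78^2\,\frac{\sigma^2\Omega_h}{nh}.$$

**Remark 2.** When $s_0\ge2$, the priors in both proofs have at most $s_0$ nonzero entries in every group. The lower bounds therefore also hold for this smaller class. Two entries per group already make the threshold for exact recovery grow linearly in $s$.

When $ss_0$ is not polynomial in $d/s_0$, we have a weaker bound. Its proof embeds the problem of estimating a null mean and uses a Fourier construction of the kind in Cai and Jin (2010) and Kotekal and Gao (2024).

**Proposition 1.** *Let $0<\delta\le0.11$. There are $c,C>0$, depending only on $\delta$, such that for $d\ge Cs_0$, $n\ge C\Omega_s$ and $1\le h\le s/4$,*
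$$\sup_{X\in\mathcal X_\delta}\rho_h(X)^2\ge c\,\frac{\sigma^2ss_0}{nh\log(ess_0)}.$$

## 3 Consequences for beta-min conditions

Say that almost full group recovery is possible if some selectors and some $h=o(s)$ give $P(\ell(\hat G,G^*)\ge h)\to0$, uniformly over $X\in\mathcal X_\delta$ and $\beta^*\in\Theta_\rho$.

**Corollary 1.** *Let $s\to\infty$ under the conditions of Theorem 4, with $A$ and $\delta$ fixed. Assume that $\log(em/s)=O(s_0\log(ed/s_0))$. Then almost full group recovery is possible if and only if*
$$\frac{n\rho^2}{\sigma^2s_0\log(ed/s_0)}\to\infty.$$

In this regime (1) is insufficient with any fixed constant. Hence the element-wise condition in Section 4 of Zhang et al. (2023) cannot simply be deleted, even from their group-wise conclusion.

Two routine upper bounds show where the difficulty comes from.

**Proposition 2.** *There is an absolute constant $C$ for which the following holds. Let $\beta^*\in\Theta_\rho$ with $n\rho^2\ge C\sigma^2\big(\sqrt{d\log em}+\log em\big)$. In each of the following settings, some selector recovers $G^*$ with probability at least $3/4$.*

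*(i) $X$ satisfies the group restricted isometry $\mathrm{DSRIP}(2s,d,1/2)$. This includes orthogonal designs.*

*(ii) $X$ is standard Gaussian, $n\ge C\Omega_s$, and the probability is over both $X$ and $\xi$, with $\beta^*$ fixed.*

**Table 1.** Squared group norm for exact group recovery, in units of $\sigma^2/n$ and up to constants.

| Setting | Element-wise condition | Squared group norm |
|---|---|---|
| DSRIP (Liu et al., 2025) | imposed | $s_0\log(sd)+\log m$ suffices |
| Group isometry, or average over Gaussian designs | none | $\sqrt{d\log em}+\log em$ suffices |
| DSRIP, under (2) | none | $ss_0\log(ed/s_0)+\log em$ is necessary and sufficient |

For example, let $m=d$, $s=d^{1/4}$ and $s_0=d^{3/4}$, and let $n$ be a large constant multiple of $d\log d$. A typical Gaussian matrix then has $\rho_1(X)^2\asymp\sigma^2$. For each fixed signal, $\rho^2\asymp\sigma^2/\sqrt{d\log d}$ suffices on average over the same matrices. Condition (1) is of order $\sigma^2d^{-1/4}$ and lies strictly between the two.

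## 4 Conclusion

Under DSRIP and condition (2), identifying the active groups requires the signal strength suggested by the worst allocation of the estimation error. Iterative hard thresholding attains this threshold once its two thresholds follow different schedules.

We have not determined the logarithmic factors when $ss_0$ is superpolynomial in $d/s_0$, as happens for fixed group size. Proposition 2(i) shows that the behavior is different at $s_0=d$. We have also not optimized the constants, and Algorithm 1 assumes that $s$, $s_0$ and $\sigma$ are known.

## Appendix

Appendix A proves the main results, using the lemmas of Appendices B and C.

Let $\gamma=\mathcal N(0,\mathbb I_N)$. For functions on $\mathbb R^N$, $\|\cdot\|_r$ denotes the norm of $L^r(\gamma)$. Densities on $\mathbb R^N$ are taken with respect to $\gamma$. Let $H_\nu$ be the orthonormal Hermite polynomials, $\Pi_j$ the projection on degree $j$, and $\Pi_{>D}=\sum_{j>D}\Pi_j$. Let $K_a(\cdot,w)$ be the density of $\mathcal N(aw,(1-a^2)\mathbb I_N)$. Mehler's formula reads
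$$K_a(z,w)=\sum_\nu a^{|\nu|}H_\nu(z)H_\nu(w),\qquad U_af:=\int K_a(\cdot,w)f(w)\,\gamma(dw)=\sum_ja^j\Pi_jf.$$

## Appendix A: Proofs of main results

### Proof of Theorem 1

Put $\Phi=X^\top X/n-\mathbb I$ and $\Xi=X^\top\xi/n$. Let $\mathcal A_a$ be the family of sets of at most $2ss_0$ coordinates that meet at most $a$ groups outside $G^*$. For $a\le s$,
$$|\mathcal A_a|\le(em/a)^a(ed/s_0)^{2ss_0}\le e^{2\Omega_a}.$$
Also $\Omega_{h_j}\le2^j\Omega_h$. For a fixed $S\in\mathcal A_s$, the quantity $n\|\Xi_S\|^2/(1.11\sigma^2)$ is at most a $\chi^2_{|S|}$ variable. Apply Lemma 1 with $x=4\cdot2^j\Omega_h$ and take a union bound. With probability at least $1-\sum_{j\ge0}e^{-2^{j+1}\Omega_h}\ge1-e^{-\Omega_h}$,
$$\|\Xi_S\|^2\le1.11\cdot16\cdot2^j\sigma^2\Omega_h/n\le R_j^2/36\quad\text{for all }j\ge0,\ S\in\mathcal A_{h_j}.$$
We work on this event and prove by downward induction that
$$S^*\cup\operatorname{supp}\beta^j\in\mathcal A_{h_j},\qquad\|\beta^j-\beta^*\|\le2R_j.\tag{3}$$

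The identity $\|X\beta^*\|^2=\langle y,X\beta^*\rangle-n\langle\Xi,\beta^*\rangle$ gives $0.89\|\beta^*\|\le\sqrt{1.11}\,R_J+R_J/6$. Thus (3) holds at $J+1$.

Assume (3) at $j+1$. The vector thresholded at step $j$ is $H=\beta^*+e$, where $e=\Phi(\beta^*-\beta^{j+1})+\Xi$. A union of two members of $\mathcal A_s$ meets at most $3s$ groups and has at most $4ss_0$ elements. Therefore
$$\|e_S\|\le0.11\cdot2\sqrt2R_j+R_j/6\le R_j/2\quad\text{for all }S\in\mathcal A_{h_j}.\tag{4}$$

**Step 1 (False discoveries).** This step follows the argument by contradiction of Zhang et al. (2023). Each surviving inactive group contains at most $\lceil ss_0/h_j\rceil$ entries whose squares sum to at least $R_j^2/h_j$. If $h_j$ inactive groups survived, these entries would form a set $S\in\mathcal A_{h_j}$ with $\|e_S\|\ge R_j$, contrary to (4). So fewer than $h_j$ inactive groups survive.

If $ss_0$ coordinates outside $S^*$ survived, they would contradict (4) in the same way. This proves the first part of (3).

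**Step 2 (Missed groups).** Let $H'$ be the result of element-wise thresholding. That step removes squared norm at most $R_j^2$ from $S^*$, so $\|(H'-\beta^*)_{S^*}\|\le\frac32R_j$.

If $h_j=2^jh$, the threshold on group norms is $R/\sqrt h\le\rho/3$. Each deleted active group then contributes more than $4R^2/h$ to $\|(H'-\beta^*)_{S^*}\|^2$. Hence at most $\frac9{16}h_j$ active groups are deleted. If $h_j=s$, at most $h_j$ are deleted, whatever the value of $\rho$. In both cases the group step removes squared norm at most $R_j^2$ from $S^*$.

**Step 3 (Estimation error).** On $S^*\cup\operatorname{supp}\beta^j$, the vector $\beta^j-\beta^*$ equals $e$ minus the removed entries of $H$. Its norm is at most $R_j/2+\sqrt2R_j\le2R_j$, which proves (3). Steps 1 and 2 at $j=0$ give $\ell(\hat G,G^*)<h$. ∎

### Proof of Theorem 2

Write $L=\log q$ and fix the constants
$$r=10(A+4),\qquad\kappa=\sqrt{r\vee160B},\qquad\kappa_l=\kappa l,\qquad M_l=\kappa_l^{20(A+4)},$$
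$$v=\Big(80B\sup_{l\ge1}M_l^2l^2e^{1-l}\Big)^{-1}.$$
Throughout, $q$ is large in terms of $A$ and $B$. Put $\mu=\theta/\sqrt v$, so that $\|\mu\|^2\le vkL$. Let $Q$ be the law of an independent pair consisting of a standard Gaussian matrix and a $\mathcal N(\theta,(1+v)\mathbb I_N)$ vector. In this proof $\xi\sim\gamma$.

It suffices to construct a pair $(Z,b)$, independent of $\xi$, with at most one nonzero entry of $b$ per block and
$$\mathrm{TV}\big(\mathrm{law}(Z,Zb+\xi),Q\big)\le q^{-1/8}.\tag{5}$$
Here $Z$ need not be exactly Gaussian. Indeed, take $\pi_\theta$ to be the conditional law of $b$ given $Z$. By (5), replacing the marginal of $Z$ by the standard Gaussian law costs at most a further $q^{-1/8}$.

We use one estimate twice. Let $W\sim\mathcal N(\tau\mu,\mathbb I_N)$ be independent of $\xi$, with $0<\tau\le1$, and let $f_0$ be its conditional density given $\sqrt v\,\tau W+\xi$. The conditional law is $\mathcal N(M,(1-\eta)\mathbb I_N)$, where $\eta=v\tau^2/(1+v\tau^2)$ and $M\sim\mathcal N(\tau\mu,\eta\mathbb I_N)$. Lemma 2(a) and (b) give
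$$\mathbf E\|f_0\|_2^2\le\exp(3\eta N+2\tau^2\|\mu\|^2)\le\exp(5v\tau^2BkL).\tag{6}$$

#### Case 1: $k\le\sqrt q$

Choose independent uniform positions $I_1,\dots,I_k\in[q]$. Draw the columns $z_{t,I_t}$ from $\mathcal N(\mu/\sqrt k,\mathbb I_N)$ and all other columns from $\gamma$, independently. Give the chosen columns the coefficient $\sqrt{v/k}$. Then
$$Y:=Zb+\xi=\sqrt v\,W_I+\xi,\qquad W_I=k^{-1/2}\sum_tz_{t,I_t}\sim\mathcal N(\mu,\mathbb I_N).$$
Given $I$, the density of $(Z,Y)$ with respect to $Q$ is $f_0(W_I)$, with $f_0$ as in (6) for $\tau=1$.

Let $I'$ be an independent copy of $I$, and let $O\sim\mathrm{Bin}(k,1/q)$ count their agreements. Under $Q$ and given $I,I'$, the vectors $W_I$ and $W_{I'}$ are standard Gaussian with correlation $\omega=O/k$, and are independent of $Y$. Lemma 2(c), Jensen's inequality and (6) yield
$$1+\chi^2\big(\mathrm{law}(Z,Y)\,\|\,Q\big)=\mathbf E\|U_{\sqrt\omega}f_0\|_2^2\le\mathbf E\big(\|f_0\|_2^2\big)^{2\omega/(1+\omega)}\le\mathbf Ee^{10vBLO}.$$
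Since $10vB\le1/4$, the right side is at most $(1+q^{-3/4})^k\le\exp(q^{-1/4})$. This proves (5).

#### Case 2: $\sqrt q<k\le q^A$

**Step 1 (A chain of residuals).** For $1\le l\le\lceil(A+2)L\rceil$, let stage $l$ consist of the next $k_l=\lfloor k/(2l^2)\rfloor$ blocks. This uses $k'\le k$ blocks. Any remaining blocks get independent standard Gaussian columns and zero coefficients.

For block $t$ in stage $l$, put $a_t^2=1/k_l$. Put $\tau_t^2=\prod_{j\le t}(1-a_j^2)$. Each stage multiplies $\tau^2$ by at most $e^{-1}$, so
$$a_t^2\le4l^2/k,\qquad\tau_{t-1}^2\le e^{1-l},\qquad\tau_{k'}^2\le q^{-A-2}.\tag{7}$$

Take $W_0\sim\mathcal N(\mu,\mathbb I_N)$ and $\zeta_1,\zeta_2,\ldots\sim\gamma$, independent of each other and of $\xi$. Define
$$V_t=a_tW_{t-1}+\sqrt{1-a_t^2}\,\zeta_t,\qquad W_t=\sqrt{1-a_t^2}\,W_{t-1}-a_t\zeta_t.$$
These are orthogonal transformations. Hence $V_1,\dots,V_t,W_t$ are independent, $W_t\sim\mathcal N(\tau_t\mu,\mathbb I_N)$, and
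$$W_{t-1}=a_tV_t+\sqrt{1-a_t^2}\,W_t,\qquad W_0=\sum_{j\le t}\tau_{j-1}a_jV_j+\tau_tW_t.\tag{8}$$
Put $Y=\sqrt v\,W_0+\xi$. Its law is exactly $\mathcal N(\theta,(1+v)\mathbb I_N)$.

**Step 2 (The design and the signal).** Put $\epsilon=q^{-4/5}$ and $T=q^{1/5}$. Let $D_l$ be the largest integer with $\kappa_l^{D_l}\le q^{1/40}$. For block $t$ in stage $l$ and $w\in\mathbb R^N$, define
$$g_{t,w}=\sum_{j=1}^{D_l}\Pi_jK_{a_t}(\cdot,w),\qquad\bar g_{t,w}=g_{t,w}\mathbf 1\{|g_{t,w}|\le T\}-\int g_{t,w}\mathbf 1\{|g_{t,w}|\le T\}\,d\gamma,$$
$$p_{t,w}=1-\frac{\epsilon}{1-\epsilon}\,\bar g_{t,w}.$$
We have $\int p_{t,w}\,d\gamma=1$ and $|p_{t,w}-1|\le4\epsilon T=4q^{-3/5}$. Thus $p_{t,w}$ is a probability density and
$$\|p_{t,w}\|_2^2\le1+16q^{-6/5}.\tag{9}$$

Let $I_1,\dots,I_{k'}$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $\epsilon$, independent of everything above. Given all these variables, generate the columns $z_{t,i}$, $i\in[q]$, independently as follows:

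- if $i<I_t$, draw $z_{t,i}$ from the density $p_{t,W_{t-1}}$;
- if $i=I_t$, put $z_{t,i}=V_t$;
- if $i>I_t$, draw $z_{t,i}$ from $\gamma$.

When $I_t\le q$, give column $(t,I_t)$ the coefficient $\sqrt v\,\tau_{t-1}a_t$. All other coefficients are zero. The pair $(Z,b)$ is independent of $\xi$.

Except with probability $k\exp(-q^{1/5})$, every $I_t$ is at most $q$. In that case (8) gives $Y=Zb+\sqrt v\,\tau_{k'}W_{k'}+\xi$. A shift by $x$ changes the law of $\xi$ by at most $\|x\|$ in total variation. By (7),
$$\mathrm{TV}\big(\mathrm{law}(Z,Y),\mathrm{law}(Z,Zb+\xi)\big)\le ke^{-q^{1/5}}+\sqrt L/q.\tag{10}$$

**Step 3 (Reduction to one column).** Order the columns lexicographically. Let $\mathcal F_{t,i}$ be generated by $Y$, the pairs $(I_j,V_j)_{j<t}$, the variable $I_t\wedge i$, and the columns preceding $(t,i)$. The chain rule, convexity of the Kullback–Leibler divergence, and $\mathrm{KL}\le\chi^2$ give
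$$\mathrm{KL}\big(\mathrm{law}(Z,Y)\,\|\,Q\big)\le\sum_{t\le k',\,i\le q}\mathbf E\,\chi^2\big(\mathrm{law}(z_{t,i}\mid\mathcal F_{t,i})\,\|\,\gamma\big).\tag{11}$$

On $\{I_t<i\}$ the conditional law is $\gamma$. Fix $(t,i)$ in stage $l$, and condition on $\{I_t\ge i\}$ from here through Step 5. This does not change the joint law of the chain and $\xi$. Abbreviate $a=a_t$, $D=D_l$, $M=M_l$ and $W=W_{t-1}$, and drop the index $t$ from $g,\bar g,p$.

Given $\mathcal F_{t,i}$ and $W=w$, the event $\{I_t=i\}$ has probability $\epsilon$, and $\zeta_t$ is still an independent standard Gaussian vector. So $z_{t,i}$ has density
$$(1-\epsilon)p_w+\epsilon K_a(\cdot,w)=1+\epsilon\,\Pi_{>D}K_a(\cdot,w)+\epsilon(g_w-\bar g_w).$$
Let $f$ be the conditional density of $W$ given $\mathcal F_{t,i}$. Averaging over $w$ shows that the term $(t,i)$ of (11) is at most
$$2\,\mathbf E\|\Pi_{>D}U_af\|_2^2+2\,\mathbf E\|g_W-\bar g_W\|_2^2.\tag{12}$$

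**Step 4 (The truncation error).** Since $g_w$ has mean zero, $g_w-\bar g_w$ is the centered version of $g_w\mathbf 1\{|g_w|>T\}$. Hence
$$\|g_w-\bar g_w\|_2^2\le T^{2-r}\|g_w\|_r^r.$$
Put $\alpha=a/\kappa_l$, so that $\alpha^2\le4/(k\kappa^2)$ by (7). Lemma 2(d) and Mehler's formula give
$$\|g_w\|_r\le\kappa_l^D\|g_w\|_2\le\kappa_l^{2D}\|K_\alpha(\cdot,w)\|_2\le q^{1/20}\|K_\alpha(\cdot,w)\|_2.$$
By Lemma 2(a) and (b),
$$\mathbf E\|K_\alpha(\cdot,W)\|_2^r\le\mathbf E\exp\big(\tfrac r2\alpha^2(N+\|W\|^2)\big)\le\exp(2r\alpha^2BkL)\le q^{r/20}.$$
Consequently
$$\mathbf E\|g_W-\bar g_W\|_2^2\le q^{2/5-r/10}\le q^{-A-3}.\tag{13}$$

**Step 5 (The high degrees).** We first bound $\mathbf E\|f\|_2$. Condition also on $I_1,\dots,I_{t-1}$, and let $\mathcal G=\sigma(Y,V_1,\dots,V_{t-1})$. By (8), observing $\mathcal G$ amounts to observing $\sqrt v\,\tau_{t-1}W+\xi$ together with variables independent of $(W,\xi)$. The conditional density $f_0$ of $W$ given $\mathcal G$ therefore satisfies (6) with $\tau=\tau_{t-1}$.

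The only further information about $W$ in $\mathcal F_{t,i}$ comes from the preceding perturbed columns. Denote them jointly by $\mathbf z$; there are at most $kq$ of them. Given $\mathcal G$ and $W=w$, all earlier residuals are determined by (8). So $\mathbf z$ has a product density $\Lambda(\mathbf z,w)$ with respect to the product Gaussian measure $\bar\gamma$. By (9),
$$\int\Lambda(\mathbf z,w)^2\,\bar\gamma(d\mathbf z)\le\exp(16kq^{-1/5})\quad\text{for every }w.$$
Bayes' formula reads $f=f_0\Lambda(\mathbf z,\cdot)/\bar\Lambda(\mathbf z)$, where $\bar\Lambda$ is the density of $\mathbf z$ given $\mathcal G$. The denominator cancels on taking expectations, and the Cauchy–Schwarz inequality gives
$$\mathbf E\big[\|f\|_2\mid\mathcal G\big]=\int\|f_0\Lambda(\mathbf z,\cdot)\|_2\,\bar\gamma(d\mathbf z)\le\|f_0\|_2\exp(8kq^{-1/5}).$$
With (6) and (7), this yields
$$\big(\mathbf E\|f\|_2\big)^2\le\exp\big(5ve^{1-l}BkL+16kq^{-1/5}\big).\tag{14}$$

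Both $M$ and $l$ are bounded by powers of $L$, while $k>\sqrt q$. Thus $Ma\le1/2$. The definition of $D$ gives $M^{-2(D+1)}\le q^{-A-4}$. By Lemma 2(c) and $\|f\|_2\ge1$,
$$\|\Pi_{>D}U_af\|_2^2\le M^{-2(D+1)}\|U_{Ma}f\|_2^2\le q^{-A-4}\|f\|_2^{4M^2a^2}.$$
The last exponent is at most one. Jensen's inequality, (7) and (14) now give
$$\mathbf E\|\Pi_{>D}U_af\|_2^2\le q^{-A-4}\exp\big(40vBM^2l^2e^{1-l}L+128M^2l^2q^{-1/5}\big)\le q^{-A-3}.\tag{15}$$
Here the first term in the exponent is at most $L/2$ by the choice of $v$. The second is at most $L/2$ for large $q$.

**Step 6 (Summation).** The sum in (11) has at most $q^{A+1}$ terms. By (12), (13) and (15), it is at most $4q^{-2}$. Pinsker's inequality and (10) prove (5). ∎

### Proof of Theorem 3

Put $s'=\lfloor s/4\rfloor\ge s/8$. Call the first $s'$ groups *masking groups* and the next $2h$ groups *target groups*. Let $\mathbf u_0$ and $\mathbf u_1$ be the indicators of the first coordinates of the masking and target groups, respectively. We consider signals
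$$\beta=\rho\mathbf u_0+\iota\rho\mathbf u_1+\sigma b,\qquad\iota\in\{0,1\},\tag{16}$$
where $b$ is supported on the other coordinates of the masking groups and $\|b\|_0\le ss_0/4$. Every such signal belongs to $\Theta_\rho$. All masking groups are active, and the target groups are active exactly when $\iota=1$.

In each masking group, form $\lceil s_0/2\rceil$ disjoint blocks of $q=\lfloor(d-1)/\lceil s_0/2\rceil\rfloor$ columns, avoiding the first column. Let $Z$ consist of these $k=s'\lceil s_0/2\rceil$ blocks. When $d/s_0$ is large, we have $q\ge d/(2s_0)$ and $q^2\ge ed/s_0$. Therefore
$$k\le ss_0/4,\qquad k\le q^{2A},\qquad k\log q\ge\Gamma/32.$$
Theorem 2 applies with constants $2A$ and $32B$. Put
$$\rho^2=\frac{v^2\sigma^2\Gamma}{256\,nh},\qquad\theta=-\frac\rho\sigma X\mathbf u_1.$$
The vector $\theta$ is independent of $Z$. By Lemma 1, $\|X\mathbf u_1\|^2\le8hn$ with probability at least $1-e^{-n/2}$. On that event $\|\theta\|^2\le v^2k\log q$.

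Condition on the target columns. For $\iota=0$ draw $b$ from $\pi_0(\cdot\mid Z)$, and for $\iota=1$ draw it from $\pi_\theta(\cdot\mid Z)$. By Markov's inequality, with probability at least $1-32q^{-1/8}$ over $Z$, both resulting laws of $(y-\rho X\mathbf u_0)/\sigma$ are at distance less than $1/8$ from $\mathcal N(0,(1+v)\mathbb I_n)$. The existence of two such priors is an open condition on $X$, and hence a measurable event. Lemma 3 gives $\rho_h(X)\ge\rho$ on this event. ∎

### Proof of Theorem 4

The upper bound is Theorem 1, since $e^{-\Omega_h}\le e^{-2}<1/4$.

**Step 1 (The term $\Gamma/h$).** Let $N=\lceil C_1\Gamma\rceil$, with $C_1$ large in terms of $\delta$. Take $X$ block diagonal, with the first $s$ groups supported on the first $N$ rows and the others on the remaining $n-N$ rows. Fill both blocks with independent Gaussian entries, and rescale every column to length $\sqrt n$.

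Apply Lemma 4 to each block, with $m=s$ for the first. It shows that $X\in\mathcal X_\delta$ with probability at least $1/2$. On this event $\|X\mathbf u_1\|^2\le8hn$.

Now repeat the proof of Theorem 3 in the first $N$ rows, with $B=C_1+1$. Rescaling a column of $Z$ can be absorbed into its coefficient without changing any support. The vector $\theta$ still depends only on the target columns, and the other rows contain only noise. Thus, with positive probability, $X\in\mathcal X_\delta$ and $\rho_h(X)^2\ge c\sigma^2\Gamma/(nh)$.

**Step 2 (The term $\log(em/h)$).** Put $q'=\lfloor m/(4h)\rfloor$. If $q'<64$, then $\log(em/h)<7\le2\Gamma/h$, and Step 1 suffices.

Otherwise take any $X\in\mathcal X_\delta$ and form $4h$ disjoint collections of $q'$ groups. Let $U$ contain one uniformly chosen group from each collection. Let $\beta_U$ equal $\rho$ on the first coordinates of these groups and zero elsewhere.

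Two sets $U$ with $\ell(\hat G,U)<h$ for the same $\hat G$ agree in more than $2h$ collections. Such sets therefore form a fraction at most $\binom{4h}{2h}(q')^{-2h}\le(4/q')^{2h}$ of all choices. Apply the Cauchy–Schwarz inequality under the law of pure noise, with $U$ independent of the data. Every selector then has average success probability at most
$$(4/q')^h\max_U\exp\big(\|X\beta_U\|^2/(2\sigma^2)\big)\le(4/q')^h\exp(4hn\rho^2/\sigma^2).$$
For $\rho^2=\sigma^2\log q'/(8n)$ this is at most $1/2$. Finally, $\log(em/h)\le2\log q'$. Combining the two steps proves the lower bound. ∎

### Proof of Proposition 1

We use signals of the form (16). Put $N=\lceil5ss_0/\delta^2\rceil$. Let $e_1,\dots,e_n$ be the standard basis and $\mathbf 1=e_1+\dots+e_N$. Choose the columns as follows.

- Set $N$ of the non-first columns of the masking groups equal to $\sqrt n\,e_1,\dots,\sqrt n\,e_N$.
- Take the first columns of the target groups to be an orthogonal basis of $\operatorname{span}(\mathbf 1,e_{N+1},\dots,e_{N+2h-1})$, with lengths $\sqrt n$ and sum $\sqrt{2hn/N}\,\mathbf 1$.
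- Take all other columns from a matrix given by Lemma 4, supported on the last $n-N-2h$ rows.

Suppose $x$ is a combination of at most $5ss_0$ columns of the first kind and $w$ is a combination of columns of the second kind. Then $|\langle x,w\rangle|\le\sqrt{5ss_0/N}\,\|x\|\|w\|\le\delta\|x\|\|w\|$. Hence $X\in\mathcal X_\delta$.

Let $b$ be supported on the columns of the first kind, and put $b'=\sqrt n\,b$. The only observations whose law depends on $(\iota,b)$ are
$$y_i/\sigma=b'_i+\iota\mu+\xi_i/\sigma\quad(i\le N),\qquad\mu=\rho\sqrt{2hn/N}/\sigma.$$

Fix an even Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. For $T\ge1$, put $\psi_T(x)=T\psi(Tx)$ and $\phi=\psi_T(\cdot-\mu)-\psi_T$. The positive and negative parts $\phi^\pm$ have the same mass $\eta\le\mu T\int|\psi'|$. Let $\mathsf D_x$ be the point mass at $x$. Draw the variables $b'_i+\iota\mu$ independently from
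$$\frac{\mathsf D_0+\phi^+}{1+\eta}\quad\text{if }\iota=0,\qquad\frac{\mathsf D_\mu+\phi^-}{1+\eta}\quad\text{if }\iota=1.$$
The second law minus the first is $(\mathsf D_\mu-\mathsf D_0)*(\mathsf D_0-\psi_T)/(1+\eta)$.

Let $\varphi$ be the standard normal Lebesgue density. The two laws of one observation are at distance at most $\int|F|$, where $F=\varphi-\varphi*\psi_T$. The transform $\hat F$ vanishes on $[-T,T]$. The Cauchy–Schwarz and Plancherel relations give
$$\int|F|\le C\Big(\int|\hat F|^2+|\hat F'|^2\Big)^{1/2}\le Ce^{-T^2/4}.$$
With $T=C\sqrt{\log(eN)}$, the two laws of $y$ are within $1/8$.

Choose $\rho$ so that $\mu=ss_0/(64NT\int|\psi'|)$. Then $\mathbf E\|b\|_0\le ss_0/64$ under both priors. Conditioning on $\|b\|_0\le ss_0/4$ changes each law by at most $1/16$. Lemma 3 now applies with $\rho^2=\sigma^2\mu^2N/(2hn)$, which has the stated order. ∎

### Proof of Corollary 1

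Let $\omega$ be the ratio in the statement. If $\omega\to\infty$, take $h=\lceil s/\sqrt\omega\rceil=o(s)$. Then
$$\Omega_h/h\le\sqrt\omega\,s_0\log(ed/s_0)+\log(em/s)+\tfrac12\log\omega=o(n\rho^2/\sigma^2),$$
and Theorem 1 applies with $\Omega_h\to\infty$. If $\omega$ is bounded along a subsequence, Theorem 4 gives $\sup_X\rho_h(X)>\rho$ eventually along that subsequence, for every $h=o(s)$. ∎

### Proof of Proposition 2

By scaling, take $\sigma=1$. Put $x=\log(40m)$.

(i) Let $P_G$ project on the span of the groups in $G$, and put $t=7(\sqrt{dx}+x)$. Minimize $\|y-P_Gy\|^2+(d+t)|G|$ over $|G|\le s$. For $G\ne G^*$, put $U=G\cup G^*$, $a=|G^*\setminus G|$ and $b=|G\setminus G^*|$. The criterion at $G$ minus its value at $G^*$ is
$$\|(P_U-P_G)y\|^2-\|(P_U-P_{G^*})y\|^2+(d+t)(b-a).$$
The first term is $\chi^2_{ad}$ with noncentrality $\Lambda\ge an\rho^2/2$, and the second is a central $\chi^2_{bd}$. Apply Lemma 1 to both at level $(a+b)x$. The total failure probability over $G$ is at most $2\sum_{j\ge1}m^je^{-jx}<1/4$. Otherwise the difference is at least
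$$\Lambda/2-(a+b)(4\sqrt{dx}+6x)+t(b-a)>\Lambda/2-2ta,$$
which is nonnegative when $n\rho^2\ge8t$.

(ii) Run Algorithm 1 with $h=s$ on the first $\lfloor n/2\rfloor$ rows. By Lemma 4 and Theorem 1, $\|\hat\beta-\beta^*\|\le1$ with probability at least $0.85$. Condition on these rows and on this event. On the other $n'$ rows, put
$$r_j=y'-\sum_{i\ne j}X'_{G_i}\hat\beta_{G_i},\qquad V_j=(X'_{G_j})^\top r_j/\|r_j\|.$$
Select $j$ if $\|\hat\beta_{G_j}\|>1$ or $\|V_j\|^2>d+2\sqrt{dx}+2x$.

Write $\beta_j=\beta^*_{G_j}$. Then $r_j\sim\mathcal N(0,\omega_j^2\mathbb I)$ with $1\le\omega_j^2-\|\beta_j\|^2\le2$, and
$$V_j\mid r_j\sim\mathcal N\big(\|r_j\|\beta_j/\omega_j^2,\ \mathbb I_d-\beta_j\beta_j^\top/\omega_j^2\big).$$
An inactive group is selected with probability at most $e^{-x}$. A group with $\|\beta_j\|>2$ is always selected.

For the other active groups $\omega_j^2\le6$. Outside an event of probability $se^{-n'/16}\le0.01$, they all satisfy $\|r_j\|^2\ge n'\omega_j^2/2$. Separate the component of $V_j$ along $\beta_j$ from the rest. With conditional probability at least $1-2e^{-x}$,
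$$\|V_j\|^2\ge\big(\rho\sqrt{n'/12}-\sqrt{2x}\big)^2+d-1-2\sqrt{dx}.$$
This exceeds the threshold when $C$ is large. The total error probability is at most $0.15+0.01+0.05<1/4$. ∎

## Appendix B: Auxiliary lemmas

**Lemma 1** (Birgé, 2001, Lemma 8.1). *Let $V$ be chi-square with $r$ degrees of freedom and noncentrality $\Lambda\ge0$. For $x>0$, each of the events*
$$V>r+\Lambda+2\sqrt{(r+2\Lambda)x}+2x,\qquad V<r+\Lambda-2\sqrt{(r+2\Lambda)x}$$
*has probability at most $e^{-x}$.*

**Lemma 2.** *Let $0\le\eta\le1/4$ and $w\in\mathbb R^N$.*

*(a) The density $f$ of $\mathcal N(w,(1-\eta)\mathbb I_N)$ satisfies $\|f\|_2^2\le\exp(\eta N+\|w\|^2)$.*

*(b) If $V\sim\mathcal N(w,\eta\mathbb I_N)$, then $\mathbf Ee^{\|V\|^2}\le\exp(2\eta N+2\|w\|^2)$.*

*(c) For every probability density $f$ and $0\le a\le1$, we have $\|U_af\|_2\le\|f\|_2^{2a^2/(1+a^2)}$.*

*(d) If $g$ is a polynomial of degree at most $D$ and $r\ge2$, then $\|g\|_r\le(r-1)^{D/2}\|g\|_2$.*

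*Proof.* The quantities in (a) and (b) equal
$$(1-\eta^2)^{-N/2}e^{\|w\|^2/(1+\eta)}\quad\text{and}\quad(1-2\eta)^{-N/2}e^{\|w\|^2/(1-2\eta)},$$
and the bounds follow. Nelson's theorem states that $\|U_af\|_{r'}\le\|f\|_r$ whenever $1\le r\le r'$ and $a^2(r'-1)\le r-1$. It gives $\|U_af\|_2\le\|f\|_{1+a^2}$. Hölder's inequality gives $\int f^{1+a^2}d\gamma\le(\int f^2d\gamma)^{a^2}$, which proves (c). For (d), write $g=U_a\tilde g$ with $a=(r-1)^{-1/2}$, and note that $\|\tilde g\|_2\le a^{-D}\|g\|_2$. ∎

**Lemma 3.** *Let $J$ be a set of $2h$ groups. Consider two priors on $\Theta_\rho$, one making every group in $J$ inactive and the other making every group in $J$ active. If the two laws of $y$ are within $1/4$ in total variation, then $\rho_h(X)\ge\rho$.*

*Proof.* Success requires $|\hat G\cap J|<h$ under the first prior and $|J\setminus\hat G|<h$ under the second. These events are disjoint, so one of the failure probabilities is at least $3/8$. The same priors apply to every smaller $\rho$. ∎

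## Appendix C: DSRIP under Gaussian design

**Lemma 4.** *Let $0<\delta<1$, and let $Z$ be a standard Gaussian matrix with $N\ge C_\delta\Omega_s$ rows and at most $m$ groups of $d$ columns. With probability at least $1-2e^{-c_\delta N}$, the matrix $Z$ satisfies $\mathrm{DSRIP}(5s,s_0,\delta)$ with $n=N$. On the same event, so does the matrix obtained by rescaling its columns to length $\sqrt N$.*

*Proof.* There are at most $(em/s)^{5s}(ed/s_0)^{5ss_0}=e^{5\Omega_s}$ admissible supports $S$. For each of them, all singular values of $Z_S$ lie within $\sqrt{|S|}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\delta\sqrt N/20$ and a union bound gives the property with constant $\delta/3$. Singletons are admissible, so rescaling the columns increases the constant to at most $\delta$. ∎
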